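# Q-sweep for Triangulation with Outliers: the Stopping Test, a Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the median reprojection error is a standard way to triangulate in the presence of outliers. The main theorem of Zhang, Chin and Suter (ICCV 2017) asserts that their Q-sweep algorithm converges to a local minimum of this cost. We show that the theorem is false as stated: on an open set of five-view instances and starting points, the iterates converge to a point that is not a local minimum. In its place we give short, self-contained proofs of two statements. First, if Q-sweep stops, and the median residual is not tied with the next larger one (as the original proof also assumes), then the output is a local minimum. Second, if Q-sweep is safeguarded by periodic exact minimax fits, and the initial sublevel set is compact, then it reaches a local minimum in finitely many steps, even on degenerate data.

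## 1. Introduction

Triangulation recovers a scene point $\mathbf x\in\mathbb R^3$ from its images in $N\ge2$ known cameras. Each view supplies a reprojection error, or residual, $r_i(\mathbf x)$. Since some views may be mismatched, the least median of squares (LMS) estimate solves

$$
\min_{\mathbf x\in D} f(\mathbf x),\qquad f(\mathbf x)=r_{(K)}(\mathbf x),\qquad K=\lceil N/2\rceil. \tag{1}
$$

Here $r_{(1)}\le\dots\le r_{(N)}$ are the sorted residuals, and $D$ is the region in front of all cameras.

Q-sweep [13] approaches (1) by alternating a closed-form choice of direction with an exact line search. Theorem 3 of [13] states that it converges to a local minimum.

**Existing analysis.** The only proof known to us is the one in [13], which has two parts. The first shows that a stopping point is a local minimum, by importing an optimality theorem from the supplement to Donné et al. [4]. The second infers convergence from the fact that the cost decreases and is bounded below. That argument shows that the *costs* converge, but it does not show that the limit is optimal.

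**Our contributions.** We do not prove the theorem as stated, because it is false. We prove the following instead.

- **Theorem 1** recovers the first part, under the no-tie condition used in [13]. The imported theorem is replaced by one affine identity and the choice of a facet of a polytope.
- **Theorem 2** obtains the intended conclusion, with finite termination, for a safeguarded algorithm. It assumes a compact initial sublevel set. The proof takes a few lines and uses neither non-degeneracy nor optimality conditions.
- **Theorem 3** shows that the algorithm does need changing. The original fails on an open set of inputs, so no genericity assumption can save the claim.

**Relation to earlier ideas.** Exact line searches on nonsmooth functions are known to zigzag towards non-optimal points. Examples are due to Dem'yanov and Malozemov [3], Wolfe [12], and Hiriart-Urruty and Lemaréchal [7, p. 363]; see the account in [2]. Our counterexample realizes this mechanism with cameras, a median cost and the Q-sweep direction rule.

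Viewing a median cost as a minimum of minimax costs is standard in exact LMS estimation [8, 11] and order-value optimization [1]. Our safeguard is a minimax version of the concentration step of robust statistics [6, 9], and its termination argument comes from that setting. The completeness of the direction rule, which we reprove within Theorem 1, is credited in [13] to [4].

## 2. Background

As in [13], image errors are measured in the $\infty$-norm:

$$
r_i(\mathbf x)=\frac{\|\mathbf A_i\mathbf x+\mathbf b_i\|_\infty}{\mathbf c_i^T\mathbf x+d_i}
=\max_{1\le j\le4} r_{i,j}(\mathbf x),\qquad
r_{i,j}(\mathbf x)=\frac{\mathbf a_{i,j}^T\mathbf x+b_{i,j}}{\mathbf c_i^T\mathbf x+d_i}. \tag{2}
$$

The numerators of the four *constraints* $r_{i,j}$ are the two entries of $\mathbf A_i\mathbf x+\mathbf b_i$ and their negatives. The feasible region $D$ is the open convex set where all denominators are positive.

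At an estimate $\hat{\mathbf x}$ with cost $\hat r=f(\hat{\mathbf x})$, a constraint is *active* if $r_{i,j}(\hat{\mathbf x})=r_i(\hat{\mathbf x})=\hat r$. Its *normal* is $\mathbf n=\hat r\mathbf c_i-\mathbf a_{i,j}$, and

$$
(\mathbf c_i^T\mathbf x+d_i)\,\bigl(\hat r-r_{i,j}(\mathbf x)\bigr)=\langle\mathbf n,\mathbf x-\hat{\mathbf x}\rangle. \tag{3}
$$

Indeed, both sides are affine, have gradient $\mathbf n$, and vanish at $\hat{\mathbf x}$. Let $\mathcal N$ be the set of active normals.

Q-sweep starts at a feasible point $\mathbf x_0$ and alternates two routines.

- `DESCENTDIR` returns a direction $\Delta\mathbf x$. If $|\mathcal N|\le2$, this is the sum of the normals. Otherwise, for each triplet $\mathbf n_1,\mathbf n_2,\mathbf n_3\in\mathcal N$, it forms
$$
\mathbf v=(\mathbf n_2-\mathbf n_1)\times(\mathbf n_3-\mathbf n_1) \tag{4}
$$
and multiplies it by $\langle\mathbf n_1,\mathbf v\rangle/|\langle\mathbf n_1,\mathbf v\rangle|$. It returns the first such vector that has positive inner product with all of $\mathcal N$. If there is none, it returns null and Q-sweep stops.
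- `STEPSIZE` moves to a global minimizer of $f$ among the feasible points $\hat{\mathbf x}+\alpha\Delta\mathbf x$, $\alpha\ge0$.

In [13] the second routine is implemented by plane sweep. We use only its specification, and we assume exact arithmetic.

Note that $\langle\mathbf n_1,\mathbf v\rangle=\det(\mathbf n_1,\mathbf n_2,\mathbf n_3)$. Hence, if `DESCENTDIR` returns null without dividing by zero, then $\mathcal N$ spans $\mathbb R^3$.

Finally, for a set $S$ of views, put $F_S=\max_{i\in S}r_i$ and $\mu_S=\inf_D F_S$. The $K$ smallest residuals have the least maximum, so

$$
f=\min_{|S|=K}F_S. \tag{5}
$$

We call $S$ *tight* at $\hat{\mathbf x}$ if $|S|=K$ and $F_S(\hat{\mathbf x})=f(\hat{\mathbf x})$.

## 3. Local optimality in LMS triangulation

We first examine the stopping test of the original algorithm. We then add the safeguard and prove convergence.

### 3.1. Certifying a stopping point

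**Theorem 1.** *Suppose that `DESCENTDIR` is well defined and returns null at $\hat{\mathbf x}$, and that $r_{(K)}(\hat{\mathbf x})<r_{(K+1)}(\hat{\mathbf x})$. Then $\hat{\mathbf x}$ is a local minimum of (1).*

*Proof.* On a neighbourhood of $\hat{\mathbf x}$, the $N-K$ residuals that exceed $\hat r$ continue to do so. Suppose that $f(\mathbf x)<\hat r$ at a point of this neighbourhood. Then the other $K$ residuals, and with them all active constraints, are below $\hat r$ at $\mathbf x$. By (3), $\langle\mathbf n,\mathbf x-\hat{\mathbf x}\rangle>0$ for every $\mathbf n\in\mathcal N$. Thus the origin lies outside the polytope $C=\operatorname{conv}\mathcal N$.

If $C$ is three-dimensional, choose a facet whose inequality the origin violates. Otherwise, since $\mathcal N$ spans $\mathbb R^3$, the set $C$ is a polygon whose plane misses the origin. In either case there is a vector $\mathbf m$ with $\langle\mathbf m,\mathbf n\rangle\ge1$ on $\mathcal N$, and with equality at three non-collinear normals.

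For this triplet, (4) is a nonzero multiple of $\mathbf m$, and the sign correction makes it a positive multiple. It passes the test, so `DESCENTDIR` does not return null, a contradiction. ∎

The no-tie condition is inequality (23) of [13] at $\hat{\mathbf x}$. To see its role, suppose that exactly four residuals tie, at ranks $K-2,\dots,K+1$, each with one active constraint. If the origin is interior to $C$, then Q-sweep stops. However, any three of the normals are linearly independent, so three of the residuals can be lowered together, and this lowers the median.

### 3.2. Safeguarding the descent direction

The safeguard periodically aims the line search at the minimax fit of the current best $K$ views.

**Algorithm 1** (Safeguarded Q-sweep). The input is a feasible estimate $\hat{\mathbf x}=\mathbf x_0$ and an integer $T\ge0$.

1. Update $\hat{\mathbf x}$ by at most $T$ iterations of Q-sweep, leaving early if `DESCENTDIR` returns null or is undefined.
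2. If $\mu_S=f(\hat{\mathbf x})$ for every tight set $S$, return $\hat{\mathbf x}$.
3. Otherwise choose a tight $S$ with $\mu_S<f(\hat{\mathbf x})$, and a minimizer $\mathbf x_S$ of $F_S$ on $D$. Apply `STEPSIZE` with $\Delta\mathbf x=\mathbf x_S-\hat{\mathbf x}$, and go to Step 1.

### 3.3. Convergence of safeguarded Q-sweep

**Theorem 2.** *If $L=\{\mathbf x\in D:f(\mathbf x)\le f(\mathbf x_0)\}$ is compact, then Algorithm 1 stops after finitely many steps at a local minimum of (1).*

*Proof.* Each line search may take $\alpha=0$, so the cost never increases. Outside $L$ we have $F_S\ge f>f(\mathbf x_0)$ for $|S|=K$. Every minimization that the algorithm requests can therefore be restricted to $L$, and has a solution.

In Step 3 the line search may take $\alpha=1$. From then on, the cost is at most $f(\mathbf x_S)\le\mu_S$. Any set $S'$ chosen later thus has $\mu_{S'}<\mu_S$. There are finitely many sets, so the algorithm stops.

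Let $\hat{\mathbf x}$ be the output. Each tight $S$ satisfies $F_S\ge\mu_S=f(\hat{\mathbf x})$ throughout $D$. Each other $K$-set satisfies $F_S>f(\hat{\mathbf x})$ near $\hat{\mathbf x}$, by continuity. By (5), $f\ge f(\hat{\mathbf x})$ near $\hat{\mathbf x}$. ∎

Compactness serves only to make the minimizers exist. The proof applies to any run in which they do.

**Complexity analysis.** The values $\mu_S$ chosen in Step 3 are distinct. We count them using the familiar fact that four views determine a minimax value [5, 10].

**Lemma 1.** *Step 3 is executed at most $\binom{N}{\min(K,4)}$ times.*

*Proof.* For $K\le4$, this is the number of $K$-sets. For $K>4$, let $t$ exceed $\mu_R$ for every four-element $R\subseteq S$. Any four of the convex sets $\{\mathbf x\in D:r_i(\mathbf x)\le t\}$, $i\in S$, then have a common point. Helly's theorem states that a finite family of convex sets in $\mathbb R^3$ with this property has a common point. So $\mu_S\le t$. It follows that $\mu_S=\max_R\mu_R$, which leaves at most $\binom N4$ possible values. ∎

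The safeguard costs one exact minimax triangulation per tight set, which is a three-variable quasiconvex program [5]. There is one tight set if $r_{(K)}<r_{(K+1)}$, and there are at most six if no more than four residuals equal the median.

## 4. Results for the unmodified algorithm

We now show that the safeguard cannot simply be omitted. To rule out scaling as the cause of failure, we also cover the variant of `DESCENTDIR` that first scales the normals to unit length.

**Theorem 3.** *For $N=5$, there is a nonempty open set of data and feasible starting points on which Q-sweep never stops, and converges to a feasible point that is not a local minimum of (1). This holds with unscaled or with unit normals.*

Sec. 4.1 computes one run exactly, and Sec. 4.2 completes the proof.

### 4.1. An explicit instance

Write $\mathbf x=(x,y,z)$ and set

$$
p=4x,\qquad q=4y,\qquad g=z-2x-2y,\qquad h=\tfrac{3}{\sqrt2}(x-y).
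$$

Take five scaled orthographic cameras ($\mathbf c_i=\mathbf 0$, $d_i=1$) with residuals

$$
\begin{aligned}
r_1&=\max(|p|,|q|), & r_4&=\max(|x-10099|,\,|z-805|),\\
r_2&=\max(|g|,|h|), & r_5&=\max(|x+9901|,\,|y-97|).\\
r_3&=\tfrac14\max(|x|,|z|),
\end{aligned} \tag{6}
$$

Views 1–3 observe the origin without noise, and views 4 and 5 are outliers. Here $K=3$, and the minimum cost is $f(\mathbf 0)=0$.

Let $B$ be the closed ball of radius $50$ about $\bar{\mathbf x}=(100,100,800)$. We need three properties.

**(P1)** *For every triple $S\ne\{1,2,3\}$, $F_S>1000$ on $D$.*

Either of $r_1\le1000$ and $r_3\le1000$ forces $|x|\le4000$. The bound $r_4\le1000$ forces $x\ge9099$, and $r_5\le1000$ forces $x\le-8901$. Every such triple would impose two of these three incompatible conditions.

**(P2)** *We have $B\subset D$. On $B$, $\max(g,p,q)$ is below $1000$ and strictly above all other constraints of views 1–3.*

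On $B$ we have $250\le g\le550$, $\;200\le p,q\le600$, $\;|h|\le150$ and $r_3\le212.5$.

**(P3)** *On $B$, each of $g,p,q$ has negative derivative along $-\bar{\mathbf x}$.*

All three derivatives equal $-400$.

From (5), (P1) and (P2) we obtain

$$
f\ge\min\{1000,\max(g,p,q)\}\ \text{ on }D,\qquad f=\max(g,p,q)\ \text{ on }B. \tag{7}
$$

They also give $r_4,r_5>1000$ on $B$, so only $g,p,q$ can be active there. By (P3), no interior point of $B$ is a local minimum.

The next lemma identifies the outcome of each line search.

**Lemma 2.** *Assume (P1) and (P2). Suppose that $g$ has negative derivative along the search ray, and that $e\in\{p,q\}$ has positive derivative. If the ray contains a point $\mathbf x'\in B$ at which $g=e=\max(g,p,q)$, then `STEPSIZE` moves to $\mathbf x'$.*

*Proof.* The derivative of a linear fractional function has constant sign on the feasible part of a ray. Hence $g>f(\mathbf x')$ before $\mathbf x'$, and $e>f(\mathbf x')$ after it. Since $f(\mathbf x')<1000$, (7) shows that $\mathbf x'$ is the unique minimizer. ∎

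The normals of $g,p,q$ are $(2,2,-1)$, $(-4,0,0)$ and $(0,-4,0)$. Table 1 lists the resulting directions.

| Active constraints | Direction | $g'$ | $p'$ | $q'$ |
|---|---|---|---|---|
| $g$ | $(2,2,-1)$ | $-9$ | $8$ | $8$ |
| $g,p$ (unscaled normals) | $(-2,2,-1)$ | $-1$ | $-8$ | $8$ |
| $g,p$ (unit normals) | $(-1,2,-1)$ | $-3$ | $-4$ | $8$ |

*Table 1. Directions, up to positive factors, and the derivatives along them. For the active pair $g,q$, exchange $x$ with $y$ and $p$ with $q$.*

**Initialization.** In [13], the start is the midpoint estimate from two randomly chosen views. The closest points of viewing lines 4 and 5 are $(10099,97,805)$ and $(-9901,97,805)$. This pair gives $\mathbf x_0=(99,97,805)$, where $(g,p,q)=(413,396,388)$.

**The run.** Only $g$ is active at $\mathbf x_0$. By Lemma 2, the first step leads to $\mathbf x_1=\bar{\mathbf x}+(1,-1,4)$.

At any point $\bar{\mathbf x}+t(1,-1,4)$ with $0<t\le1$, we have $g=p=400+4t$ and $q=400-4t$. With unscaled normals, $g$ meets $q$ at $\alpha=8t/9$, where $p$ lies below both. The next iterate is therefore

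$$
\bar{\mathbf x}+t(1,-1,4)+\tfrac{8t}{9}(-2,2,-1)=\bar{\mathbf x}+\tfrac{7t}{9}(-1,1,4).
$$

The same calculation holds with $x$ and $y$ exchanged. Thus, for all $k\ge0$,

$$
\mathbf x_{k+1}=\bar{\mathbf x}+\left(\tfrac79\right)^k\bigl((-1)^k,\,-(-1)^k,\,4\bigr),\qquad
f(\mathbf x_{k+1})=400+4\left(\tfrac79\right)^k. \tag{8}
$$

Every step strictly lowers the cost. Yet the limit $\bar{\mathbf x}$ is the centre of $B$, and so is not a local minimum.

The side conditions of Sec. 3 both hold here. By (P1), the only tight set on $L$ is $\{1,2,3\}$. Hence $r_{(3)}<r_{(4)}$ throughout $L$, and $L$ is a compact ball of the norm $\max(r_1,r_2,r_3)$. Algorithm 1 reaches the origin at its first execution of Step 3.

### 4.2. Perturbed instances

*Proof of Theorem 3.* Perturb $\mathbf x_0$ and all data $(\mathbf A_i,\mathbf b_i,\mathbf c_i,d_i)$ slightly, keeping the names $g,p,q$ for the corresponding constraints. Properties (P2) and (P3) persist, because they are strict inequalities on a compact set.

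For (P1), fix a triple $S\ne\{1,2,3\}$ and consider the homogeneous system

$$
\|\mathbf A_i\mathbf x+\mathbf b_iw\|_\infty\le1000\,(\mathbf c_i^T\mathbf x+d_iw),\qquad i\in S.
$$

For the data (6), it has no nonzero solution $(\mathbf x,w)$. The case $w<0$ is impossible, and (P1) excludes $w>0$. If $w=0$, then $\mathbf x=\mathbf 0$, since no three viewing lines are parallel. By compactness of the unit sphere in $\mathbb R^4$, nearby data admit no nonzero solution either. Setting $w=1$ gives (P1) for these data. Consequently (7) and Lemma 2 still apply.

Call $\hat{\mathbf x}\in B$ *trapped with gap $\sigma>0$* if $g$ equals one of $p,q$ there, exceeds the other by $\sigma$, and

$$
\|\hat{\mathbf x}-\bar{\mathbf x}\|_2+5\sigma<50. \tag{9}
$$

The unperturbed $\mathbf x_1$ is trapped with gap $8$, since $\sqrt{18}+40<50$. It is a simple zero of $g-p$ on the first ray, and this zero varies continuously with the input. By Lemma 2, the perturbed $\mathbf x_1$ is also trapped.

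Now take a trapped iterate, say with $g=p$; the other case is symmetric. According to Table 1, along the unperturbed search direction:

- $g$ falls and $q$ rises;
- $g-q$ falls by $3$ or $11/\sqrt6$ per unit length;
- $g-p$ rises at $7/9$ or $1/11$ of the rate at which $g-q$ falls.

The perturbed normals and gradients are uniformly close on $B$ to the unperturbed ones. So, for all sufficiently small perturbations, these signs persist throughout $B$, the fall of $g-q$ exceeds $1$ per unit length, and the ratio of rates is below $4/5$.

By (9), the initial segment of the ray of length $\sigma$ lies in $B$. Hence $g-q$ vanishes at a point $\mathbf x'$ of this segment, and there $\sigma'=g-p$ satisfies $0<\sigma'<4\sigma/5$. By Lemma 2, $\mathbf x'$ is the next iterate. Moreover,

$$
\|\mathbf x'-\bar{\mathbf x}\|_2+5\sigma'\le\|\hat{\mathbf x}-\bar{\mathbf x}\|_2+\sigma+4\sigma.
$$

The left side of (9) does not increase, so $\mathbf x'$ is trapped.

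By induction the run is infinite, and its step lengths are bounded by a convergent geometric series. It converges to an interior point of $B$, which by (7) and (P3) is not a local minimum. ∎

The open set includes ordinary perspective cameras, obtained by taking each $\mathbf c_i$ to be a small nonzero vector along the viewing line. The midpoint of lines 4 and 5 depends continuously on the data, so initializing from this pair fails for all nearby data too. In particular, a non-degeneracy assumption that holds on a dense set of data cannot exclude the failure.

## 5. Conclusions

The convergence claim for Q-sweep combines two assertions. One is that a stopping point with no tie across the median is a local minimum; this is true and has a short direct proof. The other is that an infinite run approaches a local minimum; this fails on an open set of inputs, because a constraint ignored by the direction rule blocks each step sooner than the last. Periodic minimax fits remove the obstruction and give finite convergence whenever the initial sublevel set is compact. These results concern the guarantee only, and do not contradict the experimental performance reported in [13].
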